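# Order-Lipschitz stability of efficient points: a characterization, exact constants in atomless lattices, and an extremal perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract:** We characterize the sets whose efficient points are locally upper order-Lipschitz, with a common constant, under all order-Lipschitz perturbations with a given constant $\ell$. In Banach lattices without atoms we find all the common constants, provided that the efficient set is nonempty and has compact lower sections. If the order admits a strictly increasing real function, we construct a single perturbation which is asymptotically the worst one.

**Keywords:** vector optimization, stability, order containment, order-Lipschitz multifunctions, Banach lattices.

## 1. Introduction

Upper Lipschitz and Hölder estimates for the efficient points of a perturbed set can be derived from the rate of containment of the unperturbed set, see Bednarczuk (2002a, 2002b, 2007). To treat ordering cones with empty interior, Bednarczuk (2003) measured perturbations by order intervals, following Papageorgiou (1983). Her main result, Theorem 4.1 of that paper, has three assumptions:

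- the lower sections of the efficient set are weakly compact;
- the perturbation is upper and lower order-Lipschitz with constant $\ell$;
- the order containment rate is at least $c\varepsilon$.

The conclusion is that the efficient points are upper order-Lipschitz with constant $(1+4/c)\ell$.

An order-Lipschitz constant is a vector, and the constant in the conclusion need not be a multiple of the one in the assumption. We study the set $\mathcal S(A)$ of all vectors which serve as constants in the conclusion for every such perturbation of a set $A$. We compare it with a set $\mathcal C(A)$ of *containment constants*, defined without reference to perturbations.

For an arbitrary set and an arbitrary closed convex pointed cone we prove that $\ell+2\mathcal C(A)\subset\mathcal S(A)$, and that $\mathcal S(A)\ne\emptyset$ if and only if $\mathcal C(A)\neq\emptyset$ (Theorem 4.1). In particular, $1+4/c$ can be replaced by $1+2/c$, which is optimal, and compactness is needed only to reach this limiting value. The two principal results go further.

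1. In a Banach lattice without atoms, if the efficient set is nonempty and its lower sections are norm compact, then
$$\mathcal S(A)=\ell+2\mathcal C(A).$$
Thus the estimate is exact for each such set and in each direction. The validity of this formula for all $\ell$ and all such sets characterizes the lattices without atoms (Theorem 4.2).
2. If the order admits a strictly increasing real function, as it does in every separable space, there is one explicit perturbation, order-Lipschitz on the whole parameter space, which controls all the others. Every Lipschitz or Hölder estimate with constant $m\ge\ell$ valid for it holds for every perturbation, up to a factor $1+\varepsilon$ (Theorems 5.1, 5.2). Hence containment is necessary even if the constant may depend on the perturbation. This conclusion fails for general cones (Example 5.1).

The depth function used below is, up to signs, the scalarizing functional of Gerth and Weidner (1990). Containment is an error bound for it. Error bounds for related merit functions were studied by Liu, Ng and Yang (2009) and by Tanabe, Fukuda and Yamashita (2020). The closest recent work is Han (2026). For linear objectives on closed convex sets and cones with nonempty interior, it gives thirteen equivalent forms of the global error bound, among them linear regularity and Hausdorff stability of sublevel sets. These results estimate distances in norm. To our knowledge, neither the exact vector constants nor an extremal perturbation have been obtained before.

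In what follows $U\neq\{0\}$ and $Y$ are real normed spaces, and $Y$ is ordered by a closed convex pointed cone $\mathcal K$. For $k\in\mathcal K$ we write
$$I_k=[-k,k]=(-k+\mathcal K)\cap(k-\mathcal K).$$
These sets are convex and symmetric, and $I_k+I_m\subset I_{k+m}$. They are bounded if $\mathcal K$ is normal (Peressini, 1967). We fix $u_0\in U$, $\ell\in\mathcal K\setminus\{0\}$ and a nonempty set $A\subset Y$, and we put
$$I=I_\ell,\qquad E=\mathrm{Eff}(A)=\{a\in A\mid (A-a)\cap(-\mathcal K)=\{0\}\}.$$

## 2. Order-Lipschitzian perturbations of a set

We use the terminology of Bednarczuk (2003). Let $\Gamma:U\rightrightarrows Y$ and $m\in\mathcal K$. The mapping $\Gamma$ is, with constant $m$,

- *l.u.o-Lipschitz* (locally upper order-Lipschitz) at $u_0$ if $\Gamma(u)\subset\Gamma(u_0)+\|u-u_0\|I_m$ for $u$ near $u_0$;
- *l.l.o-Lipschitz* (locally lower order-Lipschitz) at $u_0$ if $\Gamma(u_0)\subset\Gamma(u)+\|u-u_0\|I_m$ for $u$ near $u_0$;
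- *order-calm* at $(u_0,y_0)$, where $y_0\in\Gamma(u_0)$, if the first inclusion holds with $\Gamma(u)\cap V$ on the left, for some neighbourhood $V$ of $y_0$.

We write $\mathcal M(u)=\mathrm{Eff}(\Gamma(u))$ for the minimal point mapping.

**Definition 2.1** *A* perturbation *of $A$ is a mapping $\Gamma$ with $\Gamma(u_0)=A$ which is l.u.o-Lipschitz and l.l.o-Lipschitz at $u_0$ with constant $\ell$. A vector $m\in\mathcal K$ is a* stability constant*, $m\in\mathcal S(A)$, if for every perturbation of $A$ the mapping $\mathcal M$ is l.u.o-Lipschitz at $u_0$ with constant $m$.*

The *depth* of $y\in Y$ is
$$d(y)=\sup\{s\in\mathbb R\mid y-s\ell\in A+\mathcal K\}\in[-\infty,+\infty].$$
The function $d$ is nondecreasing and $d(y+s\ell)=d(y)+s$. Therefore
$$d(z)-s\le d(y)\le d(z)+s\quad\text{if } y-z\in sI,\ s\geq0. \tag{1}$$
Moreover, $d\ge0$ on $A$ and $d=0$ on $E$. For $t>0$ put
$$W(t)=(A+tI)\setminus\big(A+t\ell+(\mathcal K\setminus\{0\})\big).$$
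Directly from the definitions,
$$\{y\in A+tI\mid d(y)<t\}\subset W(t)\subset\{y\in A+tI\mid d(y)\le t\}. \tag{2}$$

**Proposition 2.1** *For every perturbation of $A$ we have $\mathcal M(u)\subset W(\|u-u_0\|)$ for $u\ne u_0$ near $u_0$. A vector $m\in\mathcal K$ belongs to $\mathcal S(A)$ if and only if*
$$W(t)\subset E+tI_m\quad\text{for all small } t>0. \tag{3}$$

*Proof.* Let $t=\|u-u_0\|>0$ be small and let $y\in\mathcal M(u)$. Then $y\in A+tI$. For each $a\in A$ there is $z\in\Gamma(u)$ with $z\le a+t\ell$. If $y-a-t\ell\in\mathcal K\setminus\{0\}$, then $y-z\in\mathcal K\setminus\{0\}$, which contradicts the efficiency of $y$. Hence $y\in W(t)$, and (3) is sufficient.

If (3) fails, take a strictly decreasing sequence $t_n\to0$ and points $y_n\in W(t_n)\setminus(E+t_nI_m)$. Let $\Gamma(u)=A+\|u-u_0\|\ell$, with the point $y_n$ added when $\|u-u_0\|=t_n$. This is a perturbation of $A$, and $y_n\in\mathcal M(u)$ for $\|u-u_0\|=t_n$. So $m\notin\mathcal S(A)$. ■

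In a Banach lattice, $\mathcal K$ is always the positive cone and $x^+=x\vee0$. An *atom* is a vector $p\in\mathcal K\setminus\{0\}$ such that $[0,p]$ consists of multiples of $p$. The spaces $L^p(0,1)$, $1\le p\le\infty$, and $C[0,1]$ have no atoms.

The next proposition will supply the worst points of $W(t)$. We use the Kakutani representation theorem and the Riesz–Kantorovich formula, both in Schaefer (1974), Chapter II. A related splitting argument for finite families of continuous functions appears in Avilés, Bilokopytov and Troitsky (2023), Section 4.

**Proposition 2.2** *Let $Y$ be a Banach lattice without atoms, let $C\subset Y$ be compact, and let $v\in\mathcal K$, $\gamma>0$. There exist $w_1,w_2\in\mathcal K$ with $w_1+w_2=v$ such that*
$$x\in C\ \text{ and }\ (x\le w_1\ \text{ or }\ x\le w_2)\quad\Longrightarrow\quad\|x^+\|<\gamma .$$

*Proof.* The set $D=\{x^+\mid x\in C,\ \|x^+\|\ge\gamma\}$ is compact and does not contain $0$. It suffices to split $v$ so that no element of $D$ lies below $w_1$ or $w_2$. We may assume that $D\ne\emptyset$.

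Take a dense sequence $(x_n)$ in $D$ and put $e=v+\sum_n2^{-n}x_n$. The ideal $Y_e=\bigcup_n nI_e$ contains $v$, and its closure $Z$ contains $D$. By the Kakutani theorem, $Y_e$ is lattice isomorphic to $C(S)$ for a compact Hausdorff space $S$. This space has no isolated points, because the indicator of such a point would be an atom of $Y$.

Call a positive Radon measure $\mu$ on $S$ *admissible* if it is continuous on $Y_e$ for the norm of $Y$. It then extends to a positive functional on $Z$, again denoted by $\mu$. Every positive functional on $Y$ defines an admissible measure. If $0\le\mu'\le\mu$ and $\mu$ is admissible, then $|\mu'(y)|\le\mu(|y|)$ on $Y_e$, so $\mu'$ is admissible and its norm does not exceed that of $\mu$. By equicontinuity we get:

$(*)$ if positive measures dominated by one admissible measure converge pointwise on $C(S)$, then they converge uniformly on $D$.

Call an admissible measure *good* if it is strictly positive at every element of $D$.

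*Step 1. For each finite set $F\subset S$ there is a good measure vanishing on $F$.* Let $x\in D$. Then $x\wedge e\neq0$, since otherwise $x\wedge x_n=0$ for all $n$, and hence $x=0$. The nonempty open set on which $x\wedge e$ is positive is not contained in $F$, because $S$ has no isolated points. So there is a nonzero $z\in C(S)$ which vanishes on $F$ and satisfies $0\le z\le x\wedge e$.

Take a positive functional on $Y$ which is strictly positive at $z$, and restrict its measure to $S\setminus F$. We obtain an admissible measure which is strictly positive at $z$, hence at $x$, hence near $x$. By compactness of $D$, a finite sum of such measures is good.

*Step 2. There are two mutually singular good measures.* Take a good measure and delete all but finitely many of its point masses. By $(*)$ this can be done so that the resulting measure $\mu$ is good. Let $F$ be the finite set carrying the point masses of $\mu$, and let $\nu$ be a good measure with $\nu(F)=0$. Write $\mu=\mu_a+\mu_c$ and $\nu=\nu_a+\nu_c$ for the decompositions into discrete and continuous parts.

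The measure $\mu_c+\nu_c$ is nonatomic. Successive halving gives Borel functions $r_n:S\to\{-1,1\}$ which are orthogonal in $L^2(\mu_c+\nu_c)$, and so tend weakly to $0$ there. The measures
$$\mu_n=\mu_a+\tfrac12(1+r_n)\mu_c\le\mu,\qquad \nu_n=\nu_a+\tfrac12(1-r_n)\nu_c\le\nu$$
are mutually singular. On $C(S)$ they converge to $\mu_a+\frac12\mu_c\ge\frac12\mu$ and to $\nu_a+\frac12\nu_c\ge\frac12\nu$, respectively. By $(*)$, there are $n$ and $\beta>0$ such that $\mu_n\ge\beta$ and $\nu_n\ge\beta$ on $D$.

*Step 3.* Since $\mu_n\wedge\nu_n=0$, the Riesz–Kantorovich formula gives
$$\inf\{\mu_n(w_1)+\nu_n(w_2)\mid w_1,w_2\in C(S),\ w_1,w_2\ge0,\ w_1+w_2=v\}=0 .$$
Choose $w_1,w_2$ for which this sum is less than $\beta$. Then no element of $D$ lies below $w_1$ or $w_2$. ■

## 3. Order containment and its constants

The rate of $\ell$-order containment of Bednarczuk (2003) can be written as
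$$\delta^\ell_A(\varepsilon)=\inf_{a\in A\setminus(E+\varepsilon I)}\ \sup\{s\ge0\mid a-s\ell\in E+\mathcal K\}.$$
The inner supremum is at most $d(a)$, with equality if $A\subset E+\mathcal K$. In this rate the vector $\ell$ measures both the depth of $a$ and its deviation from $E$. We separate the two roles.

**Definition 3.1** *A vector $k\in\mathcal K$ is a* containment constant*, $k\in\mathcal C(A)$, if there is $r>0$ such that for $0<s\le r$*
$$a\in A,\quad d(a)\le s\quad\Longrightarrow\quad a\in E+sI_k. \tag{4}$$

The compactness assumption of Bednarczuk (2003) reads:

**(H)** $E\cap(y-\mathcal K)$ is weakly compact for every $y\in E+\mathcal K$.

**Proposition 3.1** *Let $c>0$ and $\delta^\ell_A(\varepsilon)\ge c\varepsilon$ for small $\varepsilon>0$. Then $\ell/c'\in\mathcal C(A)$ for $0<c'<c$. Under* (H)*, also $\ell/c\in\mathcal C(A)$.*

*Proof.* Let $a\in A$ and $d(a)\le s$, with $s>0$ small. If $\varepsilon>s/c$ is small and $a\notin E+\varepsilon I$, then $d(a)\ge c\varepsilon>s$, a contradiction. So $E\cap(a+\varepsilon I)\neq\emptyset$ for every $\varepsilon>s/c$, which proves the first assertion. Under (H) these nested sets are weakly compact and have a common point. As $\mathcal K$ is closed, this point lies in $a+(s/c)I$. ■

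**Proposition 3.2** *Assume* (H) *and $\mathcal C(A)\ne\emptyset$. For every $y\in Y$ of finite depth there is $\eta\in E$ with $\eta\le y-d(y)\ell$.*

*Proof.* Let $k\in\mathcal C(A)$ and let $s>0$ be small. There is $a\in A$ with $a\le y-(d(y)-s)\ell$, and then $d(a)\le s$. By (4), the set
$$E\cap\big(y-d(y)\ell+s(\ell+k)-\mathcal K\big)$$
is nonempty. These sets are nested and weakly compact. Any common point is the required $\eta$. ■

For polyhedral sets no rate has to be assumed. Norm error bounds for weakly efficient solutions of linear and piecewise linear problems are known, see Deng and Yang (2004), Zheng and Yang (2008). Here is an order counterpart.

**Proposition 3.3** *Let $A=\{y\in L\mid\varphi_i(y)\le\beta_i,\ i=1,\dots,n\}$, where $L$ is an affine subspace of $Y$ and $\varphi_i\in Y^*$. If $d(a)>0$ for every $a\in A\setminus E$, then $\mathcal C(A)\ne\emptyset$. The converse holds if $\mathcal K$ is normal.*

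*Proof.* If $A=E$, then $0\in\mathcal C(A)$. Otherwise consider the finitely many sets $J$ which occur as sets of active indices at points of $A\setminus E$. For each $J$ choose such a point $a_J$. Since $d(a_J)>0$, there are $v_J\ge\ell$ and $s>0$ with $a_J-sv_J\in A$. The direction $-v_J$ is then feasible at every point of $A$ whose active set is $J$.

Let $a\in A$ have finite depth. The set of vectors $(\lambda_J)\ge0$ with $a-\sum\lambda_Jv_J\in A$ is nonempty and closed, and $\sum\lambda_J\le d(a)$ on it. Maximize $\sum\lambda_J$ over this set. The corresponding point $\eta=a-\sum\lambda_Jv_J$ is efficient, since otherwise some $\lambda_J$ could be increased. As $0\le a-\eta\le d(a)\sum v_J$, we get $\sum v_J\in\mathcal C(A)$.

Conversely, let $\mathcal K$ be normal and $\mathcal C(A)\neq\emptyset$. By (4), every $a\in A$ with $d(a)=0$ lies in the closure of $E$. A direction which is feasible at $a$ is feasible at all nearby points of $A$, so $A\setminus E$ is open in $A$. Hence $a\in E$. ■

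## 4. Order-Lipschitz constants of efficient points

We begin with the estimates which hold without further assumptions on $A$ or $\mathcal K$.

**Theorem 4.1** *The following hold.*

*(i) If $k\in\mathcal C(A)$, then $\ell+2k\in\mathcal S(A)$.*

*(ii) If $m\in\mathcal S(A)$, then $\lambda(m+\ell)\in\mathcal C(A)$ for every $\lambda>1/2$.*

*In particular, $\mathcal S(A)\ne\emptyset$ if and only if $\mathcal C(A)\ne\emptyset$.*

*Proof.* (i) Let $t>0$ be small and $y\in W(t)$. Choose $a\in A$ with $y\in a+tI$. By (1) and (2), $d(a)\le2t$. Hence $a\in E+2tI_k$ and $y\in E+tI_{\ell+2k}$. Proposition 2.1 applies.

(ii) Let $a\in A$ and $d(a)\le s$, with $s>0$ small. Put $t=\lambda s$. Then $d(a-t\ell)\le s-t<t$, so $a-t\ell\in W(t)$ by (2). By (3), $a\in E+tI_{m+\ell}$. ■

**Remark 1** Let $\delta^\ell_A(\varepsilon)\ge c\varepsilon$ for small $\varepsilon$. By Proposition 3.1, $\kappa\ell\in\mathcal S(A)$ for every $\kappa>1+2/c$. Under (H), that is, under the assumptions of Theorem 4.1 of Bednarczuk (2003), this also holds for $\kappa=1+2/c$.

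This value cannot be lowered. Take $\mathcal K=\mathbb R^2_+$, $\ell=(1,1)$, $0<c\le1$ and $A=\{s(1,c)\mid0\le s\le1\}$. Then $E=\{0\}$ and $\delta^\ell_A(\varepsilon)=c\varepsilon$ for $\varepsilon<1$. For small $t$, the point $(s+t,cs-t)$ belongs to $W(t)$ whenever $0\le s<2t/c$.

In the absence of atoms, part (i) of Theorem 4.1 can be reversed with no loss at all.

**Theorem 4.2** *For a Banach lattice $Y$ the following are equivalent:*

*(i) $Y$ has no atoms;*

*(ii) for every $\ell\in\mathcal K\setminus\{0\}$ and every $A\subset Y$ such that $E\ne\emptyset$ and $E\cap(y-\mathcal K)$ is norm compact for all $y\in E+\mathcal K$,*
$$\mathcal S(A)=\ell+2\,\mathcal C(A). \tag{5}$$

*Proof.* $(i)\to(ii)$. One inclusion is Theorem 4.1(i). To prove the other, let $m\in\mathcal S(A)$ and let (3) hold for $0<t\le t_0$. By Theorem 4.1(ii), Proposition 3.2 is applicable. Fix $t\in(0,t_0]$ and $a\in A$ with $d(a)<2t$. We claim that there is $\eta\in E$ with
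$$|a-\eta|\le t(m-\ell). \tag{6}$$

The set $Q=E\cap(a+t(\ell+m)-\mathcal K)$ is nonempty by Proposition 3.2, and it is compact. For $\eta\in Q$ put
$$x_0(\eta)=\eta-a+2t\ell,\qquad x_1(\eta)=a-\eta+t(\ell-m),\qquad x_2(\eta)=\eta-a+t(\ell-m).$$
The inequality $x_0(\eta)\le0$ would give $d(a)\ge2t$. Therefore
$$\gamma_0=\min_{\eta\in Q}\|x_0(\eta)^+\|>0 .$$
Let $0<\gamma\le\gamma_0$. Apply Proposition 2.2 to $C=x_0(Q)\cup x_1(Q)\cup x_2(Q)$ and $v=2t\ell$, and put
$$y=a+t\ell-w_1=a-t\ell+w_2 .$$
Then $y\in a+tI$, and $d(y)$ is finite by (1).

Suppose that $d(y)\ge t$. By Proposition 3.2 there is $\eta\in E$ with $\eta\le y-t\ell=a-w_1$. Then $\eta\in Q$ and $x_0(\eta)\le2t\ell-w_1=w_2$. It follows that $\|x_0(\eta)^+\|<\gamma\le\gamma_0$, a contradiction. Thus $d(y)<t$, and $y\in W(t)$ by (2).

By (3) there is $\eta_\gamma\in E$ with $-tm\le y-\eta_\gamma\le tm$. The left inequality shows that $\eta_\gamma\in Q$ and $x_2(\eta_\gamma)\le w_2$. The right one shows that $x_1(\eta_\gamma)\le w_1$. Consequently,
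$$\|x_1(\eta_\gamma)^+\|<\gamma,\qquad\|x_2(\eta_\gamma)^+\|<\gamma .$$
Letting $\gamma\to0$ and using the compactness of $Q$, we find $\eta\in Q$ with $x_1(\eta)\le0$ and $x_2(\eta)\le0$. This is (6).

Applied to a point $a\in E$, the claim gives $m\ge\ell$. Put $k=(m-\ell)/2\in\mathcal K$. Let $0<s\le t_0$ and let $a\in A$ satisfy $d(a)\le s$. By (6), the nested compact sets $E\cap(a+2tI_k)$, $s/2<t\le t_0$, are nonempty. A common point of them lies in $a+sI_k$. Hence $k\in\mathcal C(A)$ and $m=\ell+2k$.

$(ii)\to(i)$. Suppose that $\ell$ is an atom and take $A=[0,\ell]$. Then $E=\{0\}$, the set $A+tI$ consists of multiples of $\ell$, and $W(t)=tI$. So $\ell\in\mathcal S(A)$. On the other hand $d(s\ell)=s$, so $0\notin\mathcal C(A)$, and (5) fails. ■

The part played by atoms recalls the identity $\|\mathrm{Id}+T\|=1+\|T\|$ for compact operators on $C[0,1]$ (Daugavet, 1963). For constants proportional to $\ell$, formula (5) takes a similar shape.

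**Corollary 4.1** *Let $Y$ be a Banach lattice without atoms. Let $A$ be as in Theorem 4.2(ii), with $A\subset E+\mathcal K$. Then*
$$\inf\{\kappa\ge0\mid\kappa\ell\in\mathcal S(A)\}=1+\frac2{c_0},\qquad c_0=\liminf_{\varepsilon\downarrow0}\frac{\delta^\ell_A(\varepsilon)}{\varepsilon},$$
*with the conventions $\inf\emptyset=2/0=\infty$ and $2/\infty=0$.*

*Proof.* By Proposition 3.1, $\rho\ell\in\mathcal C(A)$ for $\rho>1/c_0$. Conversely, let $\rho>0$ and $\rho\ell\in\mathcal C(A)$. For small $\varepsilon$, every $a\in A\setminus(E+\varepsilon I)$ has $d(a)>\varepsilon/\rho$. Since $A\subset E+\mathcal K$, this gives $c_0\ge1/\rho$. Now apply (5). ■

**Remark 2** Compactness cannot be omitted from Theorem 4.2. In $L^2(0,1)$ take $\ell=1$ and $A=\{y\mid\int y\ge0\}$. Then $E=\{y\mid\int y=0\}$ and $d(y)=\int y$. We have $\ell\in\mathcal S(A)$, while $0\notin\mathcal C(A)$.

In the following example the efficient points are stable and we find their least constant, although the theorem of Bednarczuk (2003) does not apply for any choice of its data.

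**Example 4.1** Let $Y=L^p(0,1)$, $1\le p<\infty$, and $\ell(x)=\min\{x,1-x\}$. Let $A$ be the cone of nonnegative concave functions on $(0,1)$. Then $E=\{0\}$ and $A+\mathcal K=\mathcal K$. By concavity, every $a\in A$ satisfies
$$2a(\tfrac12)\,\ell\le a\le2a(\tfrac12)\,(1-\ell),\qquad d(a)=2a(\tfrac12).$$
Hence $1-\ell\in\mathcal C(A)$. The functions $sx$ and $s(1-x)$ have depth $s$, so every containment constant is at least $\max\{x,1-x\}=1-\ell(x)$. By (5),
$$\mathcal S(A)=\{m\in L^p(0,1)\mid m\ge2-\ell\}.$$
No multiple of $\ell$ belongs to this set.

Suppose now that $\delta^{\ell'}_A(\varepsilon)>\delta>0$ for some $\ell'\in\mathcal K\setminus\{0\}$ and $\varepsilon>0$. Let $a\in A\setminus\{0\}$. Large multiples of $a$ lie outside $\varepsilon I_{\ell'}$, so they dominate $\delta\ell'$. Small multiples of $a$ do not dominate $\delta\ell'$, so they lie in $\varepsilon I_{\ell'}$. Thus $a$ lies between two positive multiples of $\ell'$. This cannot hold for both $a=1$ and $a=\ell$. So the order containment rate of $A$ vanishes identically for every $\ell'$.

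## 5. An extremal perturbation

The perturbation used in Proposition 2.1 is irregular and depends on the constant being tested. We now construct one regular perturbation which tests all constants $m\ge\ell$ at once. We assume:

**(G)** there is $g_0:Y\to\mathbb R$ such that $g_0(y)<g_0(z)$ whenever $y\le z$, $y\ne z$.

If $\mathcal K$ has a base, that is, if it is generated by a convex set whose closure does not contain $0$, then (G) holds with $g_0\in Y^*$. The same is true if $Y$ is separable: take $g_0=\sum2^{-n}f_n$, where $(f_n)$ is weak\* dense in the set of positive functionals of norm at most one.

Under (G) there is a strictly increasing $g:Y\to\mathbb R$ such that
$$|g|\le1\ \text{ on } A+I,\qquad g(y+s\ell)\le g(y)+s\quad(y\in Y,\ s\ge0). \tag{7}$$
Indeed, we may assume that $0<g_0<1$ and put $g(y)=\int_0^1g_0(y+r\ell)\,dr$, the integrand being increasing in $r$. Fix any strictly increasing $g$ satisfying (7). Note that $|g(y)-g(z)|\le s$ if $y-z\in sI$.

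For $\tau\ge0$ and $0\le s\le\frac12$ define
$$G(\tau)=\{y\in A+\tau I\mid d(y)\ge\tau\},\qquad T_s(y)=y-\tfrac12s^2g(y)\ell,\qquad\Phi(s)=T_s\big(G(s-s^2)\big),$$
and put
$$\Gamma^*(u)=\Phi\big(\min\{\|u-u_0\|,\tfrac12\}\big),\qquad\mathcal M^*(u)=\mathrm{Eff}(\Gamma^*(u)).$$
The map $T_s$ breaks ties between points of equal depth. The idea is akin to the augmentation term of Steuer and Choo (1983).

**Theorem 5.1** *Assume* (G)*.*

*(i) $\Gamma^*(u_0)=A$, and $\Gamma^*(u)\subset\Gamma^*(u')+\|u-u'\|I$ for all $u,u'\in U$. In particular, $\Gamma^*$ is a perturbation of $A$.*

*(ii) For $0<t\le\frac18$ and $\hat t=t+8t^2$,*
$$W(t)\subset\bigcup_{0<s\le\hat t}\big(\mathrm{Eff}(\Phi(s))+(\hat t-s)I\big). \tag{8}$$

*(iii) If $A$ is convex and bounded and $\mathcal K$ has a base, then $g$ can be chosen so that $\Gamma^*$ has convex values.*

*Proof.* (i) Clearly $\Phi(0)=G(0)=A$. Let $0\le\tau<\tau'$. If $y\in G(\tau)$, then $y+(\tau'-\tau)\ell\in G(\tau')$. If $a+\tau'\xi\in G(\tau')$ with $a\in A$ and $\xi\in I$, then $a+\tau\xi\in G(\tau)$ by (1). So each of the sets $G(\tau)$, $G(\tau')$ lies in the sum of the other and $(\tau'-\tau)I$.

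Let $s,s'\in[0,\frac12]$ and $y\in G(s-s^2)$. There is $y'\in G(s'-s'^2)$ with
$$y-y'\in|s-s'|(1-s-s')I .$$
By (7),
$$\tfrac12|s^2g(y)-s'^2g(y')|\le\tfrac12|s^2-s'^2|+\tfrac12s'^2|s-s'|\le|s-s'|(s+s').$$
Adding the two estimates gives $T_s(y)-T_{s'}(y')\in|s-s'|I$. This proves (i).

(ii) We first show that, for $0<s\le\frac12$ and $\tau=s-s^2$,
$$z\in G(\tau),\quad d(z)=\tau\quad\Longrightarrow\quad T_s(z)\in\mathrm{Eff}(\Phi(s)). \tag{9}$$
Let $z'\in G(\tau)$ and $T_s(z')\le T_s(z)$. With $\theta=\frac12s^2(g(z')-g(z))$, this means that $z'\le z+\theta\ell$. Taking depths, we get $\tau\le d(z')\le\tau+\theta$, so $\theta\ge0$. By (7), $g(z')-g(z)\le\theta$, that is, $\theta\le\frac12s^2\theta$. Hence $\theta=0$. Thus $z'\le z$ and $g(z')=g(z)$, which forces $z'=z$. This proves (9).

Now let $y=a+t\xi\in W(t)$, with $a\in A$ and $\xi\in I$. By (1) and (2), $0\le d(a)\le2t$. We find $\tau\in(0,t]$ and $z\in G(\tau)$ such that
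$$d(z)=\tau,\qquad y-z\in(t-\tau+2t^2)I. \tag{10}$$
If $d(a)=0$, take $\tau=t^2$ and $z=a+\tau\ell$. If $d(a)>0$, consider the function $\tau\mapsto d(a+\tau\xi)-\tau$. It is continuous by (1), positive at $0$, and nonpositive at $t$ by (2). Take a zero $\tau\in(0,t]$ of this function and $z=a+\tau\xi$.

Let $s\in(0,\frac12]$ solve $s-s^2=\tau$. Then $s\le2\tau\le2t$ and $s=\tau+s^2\le\hat t$. By (9), $T_s(z)\in\mathrm{Eff}(\Phi(s))$. By (7) and (10), $y-T_s(z)\in\rho I$, where
$$\rho=t-\tau+2t^2+\tfrac12s^2=t-s+2t^2+\tfrac32s^2\le\hat t-s .$$

(iii) Let $f\in Y^*$ be strictly positive on $\mathcal K\setminus\{0\}$. It is bounded on $A$, and $|f|\le f(\ell)$ on $I$. So a small positive multiple $g$ of $f$ satisfies (7), and then $T_s$ is linear. The set
$$G(\tau)=(A+\tau I)\cap\bigcap_{\rho<\tau}(A+\mathcal K+\rho\ell)$$
is convex, and hence so are the values of $\Phi$. ■

**Theorem 5.2** *Assume* (G)*. Let $m\ge\ell$ and $0<\alpha\le1$. If*
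$$\mathcal M^*(u)\subset E+\|u-u_0\|^\alpha I_m\quad\text{for } u \text{ near } u_0,$$
*then for every perturbation of $A$ and every $\varepsilon>0$*
$$\mathcal M(u)\subset E+(1+\varepsilon)\|u-u_0\|^\alpha I_m\quad\text{for } u \text{ near } u_0. \tag{11}$$
*Moreover, the following are equivalent:*

*(a) for every perturbation of $A$, the mapping $\mathcal M$ is l.u.o-Lipschitz at $u_0$, with a constant which may depend on the perturbation;*

*(b) $\mathcal M^*$ is l.u.o-Lipschitz at $u_0$;*

*(c) $\mathcal S(A)\ne\emptyset$;*

*(d) $\mathcal C(A)\ne\emptyset$.*

*Proof.* The function $s^\alpha-s$ is nondecreasing on a right neighbourhood of $0$. So, for small $t$ and $0<s\le\hat t$,
$$\mathrm{Eff}(\Phi(s))+(\hat t-s)I\subset E+(s^\alpha+\hat t-s)I_m\subset E+\hat t^{\,\alpha}I_m .$$
Since $\hat t/t\to1$ as $t\to0$, Proposition 2.1 and (8) give (11).

By Theorem 5.1(i), (a) implies (b). If (b) holds with a constant $m$, it also holds with $m+\ell\ge\ell$, and (11) with $\alpha=1$ gives (c). Clearly (c) implies (a). Finally, (c) and (d) are equivalent by Theorem 4.1. ■

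Without (G), condition (a) does not imply (c), even in a Banach lattice.

**Example 5.1** Let $\Omega$ be the least ordinal whose cardinality exceeds that of $U$. Let $Z$ be the space of bounded real functions on $\Omega$ which vanish beyond some ordinal less than $\Omega$. With the supremum norm and the pointwise order, $Z$ is a Banach lattice. Let $z_\alpha$ be the indicator of $[0,\alpha]$, and take
$$Y=\mathbb R\times Z,\qquad\ell=(1,0),\qquad A=\{s(1,z_\alpha)\mid0\le s\le1,\ \alpha<\Omega\}.$$
Then $E=\{0\}$ and $d(\rho,sz_\alpha)=\rho$ for $s\ge0$. No element of $Z$ dominates all the $z_\alpha$. So $\mathcal C(A)=\emptyset$, and hence $\mathcal S(A)=\emptyset$.

Let $\Gamma$ be any perturbation of $A$, and let $t=\|u-u_0\|$ be small. By Proposition 2.1 and (2), the points of $\mathcal M(u)$ have the form $(\rho,sz_\alpha)$ with $|\rho|\le t$ and $0\le s\le2t$. For fixed $\rho$ and $s>0$, such points form a chain, so at most one of them belongs to $\mathcal M(u)$.

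The set of indices $\alpha$ which occur with $s>0$, for all $u$ together, has therefore at most the cardinality of $U\times\mathbb R^2$, which is that of $U$. Since $\Omega$ is a successor cardinal, this set is bounded by some $\beta<\Omega$. Thus $\mathcal M$ is l.u.o-Lipschitz at $u_0$ with constant $(1,2z_\beta)$, and (a) holds.

The same perturbation $\Gamma^*$ serves as a test of order-calmness.

**Theorem 5.3** *Let $\mathcal K$ be normal and $y_0\in E$.*

*(i) Assume that, for some $k\in\mathcal K$ and some neighbourhood $V$ of $y_0$, implication (4) holds for all $a\in A\cap V$ and all small $s>0$. Let $\Gamma(u_0)=A$, and let $\Gamma$ be order-calm at $(u_0,y_0)$ and l.l.o-Lipschitz at $u_0$, both with constant $\ell$. Then $\mathcal M$ is order-calm at $(u_0,y_0)$ with constant $\ell+2k$.*

*(ii) Conversely, if* (G) *holds and $\mathcal M^*$ is order-calm at $(u_0,y_0)$, then such $k$ and $V$ exist.*

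*Proof.* (i) Let $t=\|u-u_0\|>0$ be small and let $y\in\mathcal M(u)$ be close to $y_0$. By order-calmness, $y\in a+tI$ for some $a\in A$. Since $I$ is bounded, $a\in V$. The argument of Proposition 2.1 gives $y\in W(t)$, so $d(a)\le2t$. Hence $y\in E+tI_{\ell+2k}$.

(ii) Let $m$ be the calmness constant of $\mathcal M^*$. Let $a\in A$ be close to $y_0$ and $d(a)\le s$, with $s>0$ small. Then $a\in W(2s)$ by (2). By (8), $a\in z+4sI$ for some $z\in\mathrm{Eff}(\Phi(s'))$ with $0<s'\le4s$. Since $I$ is bounded, $z$ is close to $y_0$, and so $z\in E+s'I_m$. Therefore $a\in E+sI_{4(m+\ell)}$. ■

**Remark 3** Theorem 4.2 of Bednarczuk (2003) assumes that $A$ is convex, that $\delta^\ell_{A\cap V}(\varepsilon)\ge c\varepsilon$, and that a local form of (H) holds. For convex $A$ and open $V$ we have $\mathrm{Eff}(A\cap V)\subset E$. Proposition 3.1, applied to $A\cap V$, then gives the assumption of Theorem 5.3(i) with $k=\ell/c$. So in this setting the constant $(1+4/c)\ell$ is again replaced by $(1+2/c)\ell$.

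## 6. Conclusions

The existence of a containment constant is necessary and sufficient for the efficient points to be upper order-Lipschitz with a constant common to all perturbations. In Banach lattices without atoms, for nonempty efficient sets with compact lower sections, the common constants are exactly the vectors $\ell+2k$, $k\in\mathcal C(A)$. Under (G), the single mapping $\Gamma^*$ decides Lipschitz and Hölder stability for all perturbations.

Our necessary conditions concern the whole class of perturbations of a set. A particular perturbation may have stable efficient points when $\mathcal C(A)$ is empty. We do not know whether norm compactness in Theorem 4.2 can be replaced by (H).

## References

AVILÉS, A., BILOKOPYTOV, E. and TROITSKY, V.G. (2023) Atomicity of Boolean algebras and vector lattices in terms of order convergence. arXiv:2311.15049.

BEDNARCZUK, E.M. (2002a) Upper Hölder continuity of minimal points. *Journal of Convex Analysis*, **9**, 327–338.

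BEDNARCZUK, E.M. (2002b) Hölder-like properties of minimal points in vector optimization. *Control and Cybernetics*, **31**, 423–438.

BEDNARCZUK, E.M. (2003) Order-Lipschitzian properties of multifunctions with applications to stability of efficient points. *Control and Cybernetics*, **32**, No. 3.

BEDNARCZUK, E.M. (2007) Stability analysis for parametric vector optimization problems. *Dissertationes Mathematicae*, **442**.

DAUGAVET, I.K. (1963) On a property of completely continuous operators in the space $C$ (in Russian). *Uspekhi Matematicheskikh Nauk*, **18**, No. 5, 157–158.

DENG, S. and YANG, X.Q. (2004) Weak sharp minima in multicriteria linear programming. *SIAM Journal on Optimization*, **15**, 456–460.

GERTH, C. and WEIDNER, P. (1990) Nonconvex separation theorems and some applications in vector optimization. *Journal of Optimization Theory and Applications*, **67**, 297–320.

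HAN, Y. (2026) Directional derivatives and error bounds of merit functions in vector optimization. arXiv:2607.18781.

LIU, C.G., NG, K.F. and YANG, W.H. (2009) Merit functions in vector optimization. *Mathematical Programming*, **119**, 215–237.

PAPAGEORGIOU, N.S. (1983) Nonsmooth analysis on partially ordered vector spaces: Part 2 – Nonconvex case, Clarke's theory. *Pacific Journal of Mathematics*, **109**, 463–495.

PERESSINI, A. (1967) *Ordered Topological Vector Spaces.* Harper and Row, New York.

SCHAEFER, H. (1974) *Banach Lattices and Positive Operators.* Springer-Verlag, Berlin.

STEUER, R.E. and CHOO, E.-U. (1983) An interactive weighted Tchebycheff procedure for multiple objective programming. *Mathematical Programming*, **26**, 326–344.

TANABE, H., FUKUDA, E.H. and YAMASHITA, N. (2020) New merit functions for multiobjective optimization and their properties. arXiv:2010.09333.

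ZHENG, X.Y. and YANG, X.Q. (2008) Weak sharp minima for piecewise linear multiobjective optimization in normed spaces. *Nonlinear Analysis*, **68**, 3771–3779.
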